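\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\vf}{\mathbf f}
\newcommand{\vr}{\mathbf r}
\newcommand{\vq}{\mathbf q}

\title{A zero--one witness shows that every NPA level overshoots\\ the doubly-tilted CHSH functional near the critical tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pakhunov proved, with computer assistance, that each level $k\ge2$ of the
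Navascu\'es--Pironio--Ac\'in hierarchy gives the functional
$(1-\frac s2)(\la A_0\ra+\la B_0\ra)+\mathrm{CHSH}$ a value of at least
$4-s+g_ks^2$ for small $s>0$, with $g_k>0$. The quantum value is $4-s+O(s^3)$,
so no level is exact near $s=0$. We give a short proof by hand. On words in the
measurement projectors, our witness takes only the values $0$ and $1$, according
to the first and last letters of the word. Its rank-one property can be read
off from this rule, and completing one square gives the quadratic bound for all
$0<s\le2$. The cubic quantum bound is also proved directly. A separate argument,
again by hand, recovers Pakhunov's bounds $a_2>\frac1{39}$, $a_3>\frac1{188}$,
$a_4>\frac1{641}$ on the asymptotic overshoot coefficients, the last two from
the estimate $a_k>1/(18k^2)$ for all $k\ge2$.
\end{abstract}

\section{Introduction}

\subsection{The question}

Let Alice and Bob each have two observables with outcomes $\pm1$, and consider
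\[
\cB_s=\bigl(1-\tfrac s2\bigr)(A_0+B_0)+A_0B_0+A_0B_1+A_1B_0-A_1B_1,
\qquad 0<s\le2 .
\]
The local bound is $4-s$. Write $c_Q(s)$ for the quantum value and $c_k(s)$ for
the value at level $k$ of the Navascu\'es--Pironio--Ac\'in (NPA)
hierarchy~\cite{NPA}, and put
\[
a_k=\liminf_{s\to0^+}\frac{c_k(s)-4+s}{s^2}.
\]
Gigena et al.~\cite{Gigena} computed $c_Q$, found numerically that ever higher
levels are needed as $s\to0$, and asked whether one level suffices for the
whole family. Pakhunov~\cite[Theorem~1.1]{Pak} showed that none does. We prove
his theorem in the following form.

\begin{theorem}[Main]\label{thm:main}
For $k\ge2$ let $g_k=1/(8\cdot37^{2k+2})$.
\begin{enumerate}
\item[(i)] $c_k(s)\ge4-s+g_ks^2$ for all $s\in(0,2]$. In particular
$a_k\ge g_k>0$.
\item[(ii)] $c_k(s)>c_Q(s)$ for all $s\in(0,\eps_k]$, where $\eps_k=g_k/14$.
Levels $1$ and $1{+}AB$ exceed $c_Q(s)$ on $(0,\eps_2]$.
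\item[(iii)] Granted the expansion $c_{1+AB}(s)=4-s+\frac3{64}s^2+o(s^2)$
of~\cite{Pak2}, one has
$g_ks^2\le c_k(s)-(4-s)\le\frac3{64}s^2+o(s^2)$.
\item[(iv)] Unconditionally, $a_2>\frac1{39}$, and $a_k>1/(18k^2)$ for every
$k\ge2$. In particular $a_3>\frac1{188}$ and $a_4>\frac1{641}$.
\end{enumerate}
\end{theorem}

In the notation of~\cite{Pak}, part (i) gives $s_k^\ast=2$ and
$g_k=1/(1024\,t_0(k))$ with $t_0(k)=37^{2k+2}/128$. Part (iii) has the same
hypothesis as there. Remark~\ref{rem:upper} shows that the exponent is exactly
two even without that hypothesis.

\subsection{The external inputs}\label{sec:inputs}

Part (i) uses no outside result. Part (ii) uses the first of the following
standard facts, and part (iv) uses the other two.
\begin{itemize}
\item \emph{Qubit reduction} (Jordan's lemma; see~\cite{Masanes}). Every quantum
correlation in this scenario is a mixture of correlations obtained from pure
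two-qubit states and rank-one projective measurements.
\item \emph{Strong duality}~\cite{VB}. If a semidefinite program is strictly
feasible and has finite value, its dual attains that value.
\item \emph{Bernstein's inequality}~\cite[Ch.~X]{Zygmund}. A trigonometric
polynomial $T$ of degree at most $n$ satisfies $\sup|T'|\le n\sup|T|$. This
extends to values in a Euclidean space by pairing with unit vectors.
\end{itemize}

\subsection{The proof chain}

\begin{enumerate}
\item \textbf{Base point and witness} (Section~\ref{sec:witness}). We split the
words in the projectors into \emph{residual} and \emph{null} words. A
functional $\mu$ is positive definite on the residual words and kills the null
words. The zero--one witness $\ell$ is a perfect square on the null words.
\item \textbf{The arc} (Section~\ref{sec:arc}). With $\tau$ the trace and $K$
a constant depending on $k$, the functional $\mu+t\ell+K^2t^2\tau$ is positive
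at level $k$. It gains at order $st$ and loses at order $t^2$, which gives (i).
\item \textbf{The quantum value} (Section~\ref{sec:quantum}). Cauchy--Schwarz
on two qubits gives $c_Q(s)\le4-s+13s^3$ for small $s$, and hence (ii).
\item \textbf{The constants} (Section~\ref{sec:constants}). This section proves
(iv), and nothing else depends on it.
\end{enumerate}

\subsection{Relation to prior work}

The plan of steps 1 and 2 is Pakhunov's~\cite{Pak}. He introduced a quadratic
arc made of a base point, a signed witness of rank one on the kernel, and a
trace term. Our $\mu$ is a version of his base state, in which one party at a
time is deterministic. He works with words in the observables. There the kernel
has to be described by a lattice of relations, the witness identity is checked
by computer over $58{,}081$ regimes, and feasibility needs a Schur-complement
perturbation lemma. The three numerical bounds come from further computer
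certificates. Our simplification is to use words in the projectors: the kernel
becomes a coordinate subspace, and the witness identity becomes
Lemma~\ref{lem:witness}.

Independently, Chaturvedi~\cite{Chat} proved without a computer that
$(c_k(s)-c_Q(s))/s^3\to\infty$. Starting from the exact quantum value, he
evaluates optimal dual certificates on two-qubit strategies, rescales, and
extracts a limit that would make the Motzkin polynomial plus a constant a sum
of squares. His theorem gives non-exactness, but not the quadratic rate or
explicit constants. Our proof of (i) and (ii) implies it, and uses no duality,
no limit and no formula for $c_Q$. In Section~\ref{sec:all} we do use the idea
of~\cite{Chat}, evaluating a certificate on qubits and reading off the
coefficient that obstructs the Motzkin polynomial. The test vector and the
Bernstein estimates that make this quantitative are what we add. The Motzkin
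limit also appears in~\cite{Pak2}.

\section{Setup}\label{sec:setup}

Let $\cA$ be the real $*$-algebra generated by self-adjoint involutions
$A_0,A_1,B_0,B_1$, with each $A_x$ commuting with each $B_y$. Let $\cA_k$ be
the span of the products of at most $k$ generators. Then $c_k(s)$ is the maximum
of $L(\cB_s)$ over linear functionals $L$ on $\cA_{2k}$ with
\[
L(1)=1,\qquad L(f^*)=L(f),\qquad L(f^*f)\ge0\quad\text{for all }f\in\cA_k .
\]
Level $1{+}AB$ uses the span of $1,A_x,B_y,A_xB_y$ in place of $\cA_k$. Allowing
complex moments, or imposing party symmetry, does not change these values, by
averaging.

Define projectors $P,E$ for Alice and $Q,F$ for Bob by
\[
A_0=1-2P,\qquad A_1=1-2E,\qquad B_0=1-2Q,\qquad B_1=1-2F,
\]
and write $\bar P=1-P$, and so on. Substitution gives
\begin{equation}\label{eq:bell}
\cB_s=4-s+s(P+Q)-4H,
\end{equation}
where
\begin{equation}\label{eq:H}
H=\tfrac32(P+Q)-PQ-PF-EQ+EF=\tfrac12(P\bar Q+\bar PQ)+P\bar F+\bar EQ+EF .
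\end{equation}

A \emph{word} is a product $w=w_Aw_B$, where the part $w_A$ alternates in $P,E$
and the part $w_B$ alternates in $Q,F$. Either part may be empty. The words of
length at most $k$ form a basis of $\cA_k$, and a product of words is a word.
Let $|f|_1$ be the sum of the absolute values of the coefficients of $f$ in this
basis.

The reduced products of observables form a second basis. Let $\tau(f)$ be the
coefficient of $1$ in that basis. Then $\tau(f^*f)$ is the sum of the squares of
the coefficients of $f$ in that basis, and $\tau(1)=\tau(P+Q)=\tau(H)=1$.

From now on fix $k\ge2$ and put $K=37^{k+1}$. There are at most $4^m$ products
of $m$ observables, and each has $|\cdot|_1\le3^m$. Since
$\sum_{m\le k+1}36^m\le K$, Cauchy--Schwarz gives
\begin{equation}\label{eq:tau}
\tau(f^*f)\ge|f|_1^2/K\qquad(f\in\cA_{k+1}).
\end{equation}

\section{The base point and the witness}\label{sec:witness}

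A word \emph{ends in $EF$} if $w_A$ ends in $E$ and $w_B$ ends in $F$.
\emph{Beginning in $EF$} is defined likewise. A word is \emph{null} if it ends
in $EF$, or if one of its parts ends in $P$ or $Q$. The other words are
\emph{residual}; they are $1$ and the one-party words ending in $E$ or $F$.
We split each $f\in\cA$ as
\[
f=r+q\qquad(\text{$r$ its residual part, $q$ its null part}).
\]

\subsection{The base point}

Let $\pi_A$ be the $*$-homomorphism that sets $Q=F=0$, and $\pi_B$ the one that
sets $P=E=0$. Define
\[
\mu(f)=\tau\bigl(\bar P\,\pi_A(f)\,\bar P\bigr)
+\tau\bigl(\bar Q\,\pi_B(f)\,\bar Q\bigr).
\]

\begin{lemma}[base point]\label{lem:base}
We have $\mu(1)=1$ and $\mu(P+Q)=\mu(H)=0$. For $f=r+q\in\cA_k$,
\[
\mu(f^*f)\ge|r|_1^2/K .
\]
\end{lemma}

\begin{proof}
Every null word $w$ has $\pi_A(w)\bar P=\pi_B(w)\bar Q=0$, and $P+Q$ and $H$
are combinations of null words. This gives the stated values. It also shows,
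with~\eqref{eq:tau}, that
\[
K\mu(f^*f)\ge|\pi_A(r)\bar P|_1^2+|\pi_B(r)\bar Q|_1^2 .
\]
Each residual word is fixed by $\pi_A$ or by $\pi_B$, so by symmetry we may
assume $|\pi_A(r)|_1\ge\frac12|r|_1$. No word $w$ of $\pi_A(r)$ ends in $P$, so
the words $w$ and $wP$ are all distinct. Hence
$|\pi_A(r)\bar P|_1=2|\pi_A(r)|_1\ge|r|_1$.
\end{proof}

\subsection{The witness}

\begin{definition}
Define linear functionals $\ell$ and $\chi$ on words by
\[
\ell(w)=\begin{cases}0&\text{if $w$ begins or ends in $EF$},\\
1&\text{otherwise},\end{cases}
\qquad
\chi(w)=\begin{cases}0&\text{if $w$ ends in $EF$},\\
1&\text{otherwise}.\end{cases}
\]
\end{definition}

Clearly $\ell(f^*)=\ell(f)$, $\ell(1)=1$ and $\ell(P+Q)=2$. The first
expression in~\eqref{eq:H} gives $\ell(H)=3-1-1-1+0=0$.

\begin{lemma}[witness identity]\label{lem:witness}
For null words $u,v$ we have $\ell(u^*v)=\chi(u)\chi(v)$. Consequently, for
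$f=r+q$,
\begin{equation}\label{eq:ell}
\ell(f^*f)=\ell(r^*r)+2\ell(r^*q)+\chi(q)^2\ \ge\ -2|r|_1|f|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Multiplying on the left never changes the last letter of a nonempty part. So if
$v$ ends in $EF$, then $u^*v$ does too. If instead a part of $v$ ends in $P$ or
$Q$, then so does that part of $u^*v$. Thus $u^*v$ ends in $EF$ exactly when $v$
does. Taking adjoints, it begins in $EF$ exactly when $u$ ends in $EF$. This
proves the identity. Since $|\ell|\le1$ on words, the first two terms
of~\eqref{eq:ell} sum to at least
$-|r|_1^2-2|r|_1|q|_1\ge-2|r|_1|f|_1$.
\end{proof}

\section{Exact feasibility of the arc}\label{sec:arc}

\begin{theorem}[quadratic overshoot]\label{thm:arc}
For $0<s\le2$ we have $c_k(s)\ge4-s+s^2/(8K^2)$.
\end{theorem}

\begin{proof}
Put $t=s/(4K^2)$ and
\[
L=\mu+t\,\ell+K^2t^2\,\tau .
\]
Then $L(f^*)=L(f)$. For $f=r+q\in\cA_k$, Lemma~\ref{lem:base},
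\eqref{eq:ell} and~\eqref{eq:tau} give
\[
L(f^*f)\ge\frac{|r|_1^2}K-2t|r|_1|f|_1+Kt^2|f|_1^2
=\frac{\bigl(|r|_1-Kt|f|_1\bigr)^2}{K}\ge0 .
\]
Also $L(1)=1+t+K^2t^2\in[1,2]$, so $L/L(1)$ is feasible at level $k$. Finally
$L(P+Q)\ge2t$ and $L(H)=K^2t^2$, so by~\eqref{eq:bell}
\[
c_k(s)-(4-s)\ge\frac{2st-4K^2t^2}{L(1)}=\frac{s^2}{4K^2L(1)}\ge\frac{s^2}{8K^2}.
\qedhere
\]
\end{proof}

\section{The quantum value}\label{sec:quantum}

A cubic bound follows from the formula of~\cite{Gigena}. The following direct
one is enough here.

\begin{proposition}[cubic bound]\label{prop:quantum}
For $0<s\le\frac1{45}$ we have $c_Q(s)\le4-s+13s^3$.
\end{proposition}

\begin{proof}
By the qubit reduction it suffices to consider a unit vector
$\psi=\sum\psi_{ij}|ij\ra$. Choose the bases so that $P$ and $Q$ project onto
$|1\ra$, while $E$ and $F$ project onto $(\sin a,\cos a)$ and $(\sin b,\cos b)$.
Put $z=|\psi_{11}|$ and $h=\la H\ra$. By~\eqref{eq:H},
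\begin{gather*}
h=\tfrac12|\psi_{10}|^2+\tfrac12|\psi_{01}|^2
+|\psi_{10}\cos b-\psi_{11}\sin b|^2+|\psi_{01}\cos a-\psi_{11}\sin a|^2+|\zeta|^2,\\
\zeta=\psi_{00}\sin a\sin b+\psi_{10}\cos a\sin b+\psi_{01}\sin a\cos b
+\psi_{11}\cos a\cos b .
\end{gather*}
Since $\la P+Q\ra\le2z^2+2h$, the excess $\la\cB_s\ra-(4-s)$ is at most
$2(sz^2-h)$. We may therefore assume $h<sz^2$.

Cauchy--Schwarz applied to the first and third terms of $h$, and to the second
and fourth, gives $z^2(\sin^2a+\sin^2b)\le3h$. Hence $\sin^2a+\sin^2b<3s$, so
$|\sin a\sin b|\le\frac32s$ and $|\cos a\cos b|\ge1-3s$. The formula for $\zeta$
now gives
\[
(1-3s)z\le\tfrac32s+|\psi_{10}|+|\psi_{01}|+|\zeta|
\le\tfrac32s+\sqrt{5h}\le\tfrac32s+\sqrt{5s}\,z .
\]
For $s\le\frac1{45}$ we have $1-3s-\sqrt{5s}\ge\frac35$. So $z\le\frac52s$, and
the excess is at most $2sz^2\le13s^3$.
\end{proof}

\section{The constants}\label{sec:constants}

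We may assume $a_k<\infty$. Write $c_k(s)=4-s+4\delta^2$, where
$\delta=\delta(s)>0$ by Theorem~\ref{thm:arc}. Since $\tau$ is strictly
feasible, duality writes $\frac14(c_k(s)-\cB_s)$ as $\sum_if_i^*f_i$, with
$f_i\in\cA_k$ and $1\le i\le\dim\cA_k$. Collect the $f_i$ into a column $\vf_s$.
Its coefficients are real vectors, which multiply by the dot product, and
\begin{equation}\label{eq:sos}
\vf_s^*\vf_s=\delta^2-\tfrac s4(P+Q)+H .
\end{equation}

Let $s\to0$ along a sequence realizing $a_k$, so that $\delta\to0$ and
$s/\delta\to2/\sqrt{a_k}$. Split $\vf_s=\delta\vr_s+\vq_s$ into residual and
null parts. Applying $\tau$ to~\eqref{eq:sos} shows that $\vf_s$ is bounded.
Applying $\mu$ and Lemma~\ref{lem:base} shows that $\vr_s$ is bounded. Along a
subsequence, then,
\[
\vr_s\to\vr,\qquad \vq_s\to\vq,\qquad \vf_s\to\vq,\qquad \vq^*\vq=H .
\]

\subsection{All levels}\label{sec:all}

\begin{proposition}\label{prop:all}
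For $k\ge2$ we have $1/a_k\le\frac32\bigl(2k+1+\sqrt2\,(k-1)\bigr)^2<18k^2$.
\end{proposition}

\begin{proof}
\emph{The test vector.} Put $u_\theta=(\cos\theta,\sin\theta)$. On
$\mathbb R^2\otimes\mathbb R^2$, let $A_0,A_1$ be the reflections of the first
factor that fix $u_{-a},u_a$ respectively. Let $B_0,B_1$ be those of the second
factor that fix $u_{-b},u_b$. Take
\[
\psi=u_a\otimes u_{-b}+u_{-a}\otimes u_b-u_a\otimes u_b,
\qquad x=\sin^2a,\quad y=\sin^2b .
\]
Then $|\psi|^2=1+8xy$, $EF\psi=0$ and $P\psi=Pu_a\otimes(u_{-b}-u_b)$. Hence
\[
|P\psi|^2=16xy(1-x),\qquad |P\bar Q\psi|^2=|P\bar F\psi|^2=16xy^2(1-x),
\]
and symmetrically for $Q$. By~\eqref{eq:sos}, the functions $V(a,b)=\vf_s\psi$
and $W(a,b)=\vq\psi$ satisfy
\begin{equation}\label{eq:VW}
|V|^2=\delta^2(1+8xy)-4sxy(2-x-y)+|W|^2,\qquad |W|^2=24xy(x+y-2xy).
\end{equation}
Alice's reflections send $u_{ma}$ to $u_{(\pm2-m)a}$, and Bob's act likewise.
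So $V$ and $W$ are combinations, with constant vector coefficients, of the
$u_{ma}\otimes u_{nb}$ with $m,n$ odd and $|m|+|n|\le2k+2$. Write $V_{ij}$ and
$W_{ij}$ for their Taylor coefficients of $a^ib^j$. Then $V_{ij}\to W_{ij}$.

\emph{The coefficient of $a^2b^2$.} By~\eqref{eq:VW},
\[
8\delta^2-8s=|V_{11}|^2+2\bigl(V_{00}\cdot V_{22}+V_{10}\cdot V_{12}
+V_{01}\cdot V_{21}+V_{20}\cdot V_{02}\bigr).
\]
On each axis $V$ is a trigonometric polynomial of degree at most $2k+1$ and
constant norm $\delta$. So $|V_{00}|=\delta$, and Bernstein's inequality gives
$|V_{10}|,|V_{01}|\le(2k+1)\delta$ and $V_{20},V_{02}=O(\delta)$. Drop
$|V_{11}|^2$, divide by $2\delta$ and pass to the limit:
\begin{equation}\label{eq:ak}
8/\sqrt{a_k}\le|W_{22}|+(2k+1)\bigl(|W_{12}|+|W_{21}|\bigr).
\end{equation}

\emph{The coefficients of $W$.} By~\eqref{eq:VW}, $W$ vanishes on the axes, and
its lowest Taylor term is $ab(aW_{21}+bW_{12})$, of squared norm
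$24a^2b^2(a^2+b^2)$. Thus $|W_{12}|=|W_{21}|=\sqrt{24}$.

On the diagonal, $|W(a,a)|=\sqrt{48}\,|\sin^3a\cos a|$. Therefore
$U(a)=W(a,a)/(\sin^3a\cos a)$ is a trigonometric polynomial of degree at most
$2k-2$ and norm $\sqrt{48}$, and $U'(0)=W_{22}+W_{13}+W_{31}$. The first
coordinate of $u_\theta$ is even in $\theta$ and the second is odd, so $W_{22}$
is orthogonal to $W_{13}+W_{31}$. Bernstein's inequality gives
$|W_{22}|\le(2k-2)\sqrt{48}$.

Inserting these values in~\eqref{eq:ak} proves the first inequality. The second
follows from $\frac32(2+\sqrt2)^2<18$.
\end{proof}

\subsection{Level two}

\begin{proposition}\label{prop:two}
We have $1/a_2<39$.
\end{proposition}

\begin{proof}
\emph{The cross term.} Apply $\ell$ to~\eqref{eq:sos} and use~\eqref{eq:ell}.
This gives $\delta^2-\frac s2\ge2\delta\,\ell(\vr_s^*\vq_s)-O(\delta^2)$, and in
the limit $1/a_2\le4\,\ell(\vr^*\vq)^2$. Also $|\chi(\vq)|^2=\ell(H)=0$. The
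residual words of length at most two are $1,E,PE,F,QF$, and the null ones are
$P,Q,EP,FQ,PQ,PF,EQ,EF$. So we can write
\begin{align*}
\vr&=\kappa+(\phi P+\eta\bar P)E+(\phi'Q+\eta'\bar Q)F,\\
\vq&=\rho\,EF+(\alpha P\bar Q+\beta P\bar F+\gamma\bar EP)
+(\alpha'\bar PQ+\beta'\bar EQ+\gamma'\bar FQ),
\end{align*}
with vector coefficients. Exchanging the parties exchanges primed and unprimed
letters and fixes $\kappa,\rho$, so each relation below has a mirror image. Put
\[
\lambda=\beta+\gamma',\qquad\omega=\alpha-\gamma',\qquad
\nu=\alpha+\beta=\lambda+\omega .
\]
The definition of $\ell$ gives $\ell(\vq)=0$ and
$\ell(E\vq)=\ell(EP\vq)=\lambda$. Hence
\begin{equation}\label{eq:a2}
1/a_2\le4\,(\phi\cdot\lambda+\phi'\cdot\lambda')^2 .
\end{equation}

\emph{Relations for $\vq$.} Let $\vq_0=\vq-\rho EF$. By
Lemma~\ref{lem:witness}, deleting from $\vq^*\vq=H$ the words that begin or end
in $EF$ leaves $\vq_0^*\vq_0=H-EF$. Substituting $P=1$, $Q=0$ and
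$E,F\in\{0,1\}$ gives
\[
|\alpha|^2=|\alpha+\gamma|^2=\tfrac12,\qquad|\nu|^2=|\nu+\gamma|^2=\tfrac32,
\qquad\text{and hence}\quad\beta\cdot\gamma=0 .
\]
Substituting only $P=E=1$ turns $\vq_0$ into
$\alpha F\bar Q+\omega\bar F\bar Q+\lambda\bar F$, and the identity into
\[
\tfrac12\bar QF\bar Q+|\omega|^2\bar Q\bar F\bar Q
+(\omega\cdot\lambda)(\bar Q\bar F+\bar F\bar Q)+|\lambda|^2\bar F
=\tfrac12\bar Q+\bar F .
\]
Thus $|\omega|^2=\frac12$, $\omega\cdot\lambda=0$ and $|\lambda|=1$. In
particular $\lambda\cdot\nu=1$ and $\lambda\cdot\gamma=\gamma\cdot\gamma'$.

\emph{Relations for $\vr$.} Apply $\pi_A$ to~\eqref{eq:sos}, which gives
$\pi_A(\vf_s)^*\pi_A(\vf_s)=\delta^2+(\frac32-\frac s4)P$. Represent $P,E$ on a
qubit as in Section~\ref{sec:quantum}. Then
$\pi_A(\vf_s)|0\ra=\delta\,\pi_A(\vr_s)|0\ra$ has norm $\delta$ and is orthogonal
to $\pi_A(\vf_s)|1\ra$. In the limit, the vectors
\[
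\pi_A(\vr)|0\ra=(\kappa+\eta\sin^2a,\ \phi\sin a\cos a),\qquad
\pi_A(\vq)|1\ra=(-\gamma\sin a\cos a,\ \nu+\gamma\sin^2a)
\]
are orthogonal for every $a$, with squared norms $1$ and $\frac32$. The lowest
order in $a$ gives $|\kappa|=1$ and $\phi\cdot\nu=\kappa\cdot\gamma$. At
$a=\pi/4$ we get $|\phi|\le2$, and Bessel's inequality for the unit vector
$(0,\lambda)$ gives
\begin{equation}\label{eq:bessel}
\tfrac14(\phi\cdot\lambda)^2+\tfrac23\bigl(1+\tfrac12\gamma\cdot\gamma'\bigr)^2\le1 .
\end{equation}

\emph{Case $|\gamma+\gamma'|\le\frac43$.} We have
$2\phi\cdot\lambda=\phi\cdot(\lambda-\omega)+\kappa\cdot\gamma$, and
$|\phi\cdot(\lambda-\omega)|\le2\sqrt{3/2}=\sqrt6$. Add the mirror relation.
Then~\eqref{eq:a2} gives $1/a_2\le(2\sqrt6+\frac43)^2<39$.

\emph{Case $|\gamma+\gamma'|>\frac43$.} The vectors $\alpha+\gamma$ and $\omega$
have squared norm $\frac12$ and difference $\gamma+\gamma'$. Their sum $\sigma$
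therefore has $|\sigma|^2=2-|\gamma+\gamma'|^2<\frac29$. So
\[
\gamma\cdot\gamma'=\bigl((\alpha+\gamma)-\alpha\bigr)\cdot(\alpha-\omega)
=\alpha\cdot\sigma-\tfrac12|\sigma|^2>-\tfrac13-\tfrac19=-\tfrac49 .
\]
By~\eqref{eq:bessel} and its mirror image, $(\phi\cdot\lambda)^2$ and
$(\phi'\cdot\lambda')^2$ are at most
$4\bigl(1-\frac23\cdot\frac{49}{81}\bigr)=\frac{580}{243}$.
Now~\eqref{eq:a2} gives $1/a_2\le16\cdot\frac{580}{243}<39$.
\end{proof}

\section{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Theorem~\ref{thm:arc}, since $g_k=1/(8K^2)$. For
$0<s\le g_k/14$ we have $s\le\frac1{45}$, so Proposition~\ref{prop:quantum}
gives
\[
c_k(s)-c_Q(s)\ge g_ks^2-13s^3\ge s^3>0 .
\]
The inequalities $c_1\ge c_{1+AB}\ge c_k$ for $k\ge2$ complete (ii), and
together with (i) they give (iii). Part (iv) is Propositions~\ref{prop:all}
and~\ref{prop:two}, as $18\cdot3^2=162<188$ and $18\cdot4^2=288<641$.
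\end{proof}

\begin{remark}[the exponent without the hypothesis of (iii)]\label{rem:upper}
Let $L$ be feasible at level $1{+}AB$, and put $\|f\|^2=L(f^*f)$ and $h=L(H)$.
With $D=P\bar F-P\bar Q$ and $N=\bar EQ+EF$, we have the identity
\[
P+Q=(P\bar Q+\bar PQ)+D-A_1D+2NP .
\]
By~\eqref{eq:H}, $\|P\bar Q+\bar PQ\|^2\le2h$, $\|D\|^2\le3h$ and $\|N\|^2\le h$.
The elements $1,A_1,P$ have seminorm at most $1$, so Cauchy--Schwarz gives
$L(P+Q)\le(\sqrt2+2\sqrt3+2)\sqrt h\le8\sqrt h$. Since $8s\sqrt h-4h\le4s^2$, it
follows that $g_ks^2\le c_k(s)-(4-s)\le4s^2$ for all $k\ge2$ and $0<s\le2$.
\end{remark}

\section{Discussion}

\subsection{The mechanism}

The terms of $H$ penalize violations of four conditions, in the manner of
Hardy's paradox~\cite{Hardy}: $P$ and $Q$ agree, $P$ implies $F$, $Q$ implies
$E$, and $E$ and $F$ never occur together. The witness satisfies all four and
still gives $P$ and $Q$ weight one. It is not a state, since
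$\ell(\bar E\bar F)=-1$. By Lemma~\ref{lem:witness}, however, each term of
$\ell(f^*f)$ that can be negative involves a residual word, and there the base
point has positivity to spare. At a fixed level, an amount $t$ of the witness
can therefore be added at a cost of order $t^2$.

\subsection{What remains open}

The bound $a_k>1/(18k^2)$ gives one side of the decay law asked for
in~\cite{Pak}. We do not prove a matching upper bound. The bound also concerns
only the limit $s\to0$; the constant we prove on all of $(0,2]$ is the much
smaller $g_k$. Finally, the intervals in (ii) shrink with $k$, so the theorem
does not decide whether a single functional $\cB_s$ is missed at every level.

\end{document}
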